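# SubRep: Recovering the Examples Protected by Replay-Free Gradient Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient projection methods for federated continual learning (FCL) keep a low-rank subspace of activations in place of a replay buffer, and privacy is a main reason for choosing them. We prove that, in a wide network with two random ReLU layers, this subspace gives back every training input that it protects accurately against forgetting. Our algorithm, SubRep (Subspace-to-Replay), sees only the weights and a rank-$k$ subspace. In polynomial time it returns $\tilde O(k)$ points that approximate all protected inputs, and every returned point is close to a training input. The inputs are arbitrary, and their number may far exceed the width. The subspace may be truncated, and both its perturbation and the protection error need only be inverse polylogarithmic. We also locate the protection error at which exposure begins: it is $\Theta((\log k)^{-3/4})$. Below this level, every rank-$k$ subspace confines its protected inputs to $2k$ small balls. Above it, a subspace can protect almost all inputs while being independent of them.

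## 1 Introduction

In FCL, clients learn a sequence of tasks together without pooling their data. The most direct remedy for forgetting is to replay old examples, but keeping them conflicts with the purpose of federation. Gradient projection memory (GPM) (Saha et al., 2021) offers an alternative: store the dominant subspace of each layer's activations and forbid updates along it.

Federated versions must communicate this subspace. FOT (Bakman et al., 2024) sends random sketches of the activations through secure aggregation. FedProTIP (Cha et al., 2026) sends truncated singular bases and reuses them to identify the task at test time. Its authors note that the bases may reveal a client's task distribution, and propose a weighted sketch that hides individual clients' bases. A more basic question remains: *can such a subspace protect an example from forgetting without revealing the example itself?*

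There are reasons to hope that it can. A truncated basis generally contains no example's activation. It comes without labels or gradients, and it can summarize many more examples than the layer has neurons. Nevertheless, we show that accurate protection implies efficient reconstruction.

Our contributions are the following.

- We give a polynomial-time algorithm that turns a truncated and perturbed projection memory into a list approximating every training input that it protects (Theorem 1). It needs no distributional, separation or linear-independence assumption. The required widths are nearly linear in the reciprocal of the smallest retained eigenvalue, and otherwise only polylogarithmic in the number of examples.
- We determine, up to a constant factor, the protection error below which every rank-$k$ subspace exposes its protected inputs, however the subspace was computed (Theorem 2).
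- We apply these results to spectral truncation, to FedProTIP's rank rule, and to subspaces merged across clients and tasks or computed from securely aggregated sketches (Corollary 1).

## 2 Related Work

### 2.1 Memory in Continual Learning

Knoblauch et al. (2020) argue that optimal continual learning needs a form of perfect memory. Dagan et al. (2019) and Chen et al. (2022) bound from below the number of bits that a one-pass learner must keep. These results measure the size of the memory. They do not provide a way to read examples out of it.

### 2.2 Data Reconstruction

The closest result is that of Iurada et al. (2025). For one random layer of width $\omega(nd\log^2d)$ and $n=O(d)$ independent sub-Gaussian inputs in $\mathbb R^d$, they show that any $n$ points whose features span the training features lie close to training inputs. This is an identifiability theorem for the exact span, accompanied by a heuristic algorithm. With a second layer, we obtain a provably efficient algorithm for arbitrary data and inexact, truncated spans.

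Ge et al. (2019) isolate single ReLUs from an invertible mixture when $n\le d$. Wang et al. (2023) reconstruct small batches from gradients by tensor decomposition. SPEAR (Dimitrov et al., 2024) inverts a low-rank gradient exactly, in time exponential in the batch size. Shen et al. (2026) and Tansley et al. (2026) give identifiability and finite-width guarantees for reconstruction from trained parameters.

### 2.3 Techniques

We combine several known ideas. Hermite moments of neurons follow Janzamin et al. (2015), and reading unknown points as eigenvalues follows ESPRIT (Roy and Kailath, 1989). Renorming a family of operators to make it nearly contractive goes back to Rota and Strang (1960). Our sampler simulates a repeated quantum measurement (Bauer and Bernard, 2011). Its analysis uses the Frobenius-norm sensitivity of random measurements (Sen, 2006) and a Hellinger argument from Bayesian consistency (Schwartz, 1965). Logarithmically many conditioning steps play a similar role in Brandão and Harrow (2013). The Schur-power argument in Lemma 1(c) is standard; see Panigrahi et al. (2020).

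## 3 Background and Problem Setup

### 3.1 Problem Formulation

Let $x_1,\dots,x_n\in\mathbb R^d$, $d\ge2$, be the unit vectors from which bases are extracted. They may belong to one client or to many, and may be raw inputs or embeddings from any backbone. Put $D=d+1$ and $\tilde x=(x,1)/\sqrt2$, where the last coordinate supplies a bias. The first two hidden layers are

$$
\varphi(x)=\sqrt{2/m_1}\,\sigma(W_1\tilde x),\qquad \psi(x)=\sqrt{2/m_2}\,\sigma(W_2\varphi(x)),
$$

where $\sigma$ is the ReLU. The matrices $W_1\in\mathbb R^{m_1\times D}$ and $W_2\in\mathbb R^{m_2\times m_1}$ have independent standard Gaussian entries. They are independent of the data, frozen, and known to the server. Later layers are unrestricted. Write

$$
y_i=\varphi(x_i),\qquad Y=[y_1,\dots,y_n],\qquad A=[\psi(x_1),\dots,\psi(x_n)].
$$

Running times refer to real arithmetic with standard linear algebra and Gaussian sampling.

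### 3.2 Gradient Projection Memory

A projection method stores a subspace $\mathcal S\subseteq\mathbb R^{m_2}$ and restricts updates $\Delta W$ of the next layer to vanish on it. The largest effect of an admissible unit update on an input is

$$
r(x)=\max_{\|\Delta W\|\le1,\ \Delta W\mathcal S=0}\|\Delta W\psi(x)\|=\|(I-P_{\mathcal S})\psi(x)\|.
$$

We call $x$ **$\varepsilon$-protected** if $r(x)\le\varepsilon$. FedProTIP's relevance score, computed at this layer, is the complementary quantity $\|P_{\mathcal S}\psi(x)\|$.

**Definition 1.** A subspace $\mathcal S$ is an **$(N,\varepsilon)$-memory** if for every unit $u\in\mathcal S$ there is $\alpha\in\mathbb R^n$ with

$$
\|u-A\alpha\|\le\varepsilon,\qquad \|\alpha\|^2\le N/n.
$$

Eigenvectors of $AA^\top/n$ with eigenvalues at least $1/N$ span an $(N,0)$-memory. Perturbing its projector by at most $\varepsilon$ in operator norm gives an $(N,\varepsilon)$-memory. The perturbation may be adversarial.

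## 4 Methodology

Fix $N\ge2$ and a target accuracy $\delta\in(0,1]$. For universal constants $C_0,c_0,C_1$, set

$$
t=\lceil2^{10}\delta^{-2}\log(24N)\rceil,\qquad h=\frac1{16t},\qquad B=C_0h^{-7/2},
$$

$$
\varepsilon=c_0\Big(\frac{\delta^2}{\log N}\Big)^{13/4},\qquad \ell=\log(100nm_1m_2),\qquad \Lambda=C_1\ell^3\varepsilon^{-8}. \tag{1}
$$

### 4.1 Probing the Memory

Let $w_j^\top$ be the rows of $W_2$, and let $R=\sqrt{2/m_1}\,W_1^\top$. For $u\in\mathbb R^{m_2}$ define

$$
Lu=\sqrt{2/m_2}\,W_2^\top u,\qquad Qu=\sqrt{\pi/m_2}\sum_j u_jR(w_jw_j^\top-I)\in\mathbb R^{D\times m_1}.
$$

Let $Q_au\in\mathbb R^{m_1}$ be row $a$ of $Qu$. For a protected training input $x$ and $u=P_{\mathcal S}\psi(x)$, we will show that

$$
Q_au\approx\tilde x_a\,Lu,\qquad a=1,\dots,D.
$$

Thus $\tilde x$ is an approximate joint eigenvalue of known operators on $\mathcal S$. The error is inverse polylogarithmic and nearby inputs leave no spectral gap, so we avoid simultaneous diagonalization.

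### 4.2 Learning a Contractive Norm

Write $\|y\|_Z^2=y^\top Zy$. By semidefinite programming, the server finds $Z$ such that

$$
I\preceq Z\preceq BI,\qquad \sum_a\|Q_au\|_Z^2\le(1+h)^2\big(\|Lu\|_Z^2+h^2\|u\|^2\big)\quad\text{for all }u\in\mathcal S. \tag{2}
$$

This program is feasible because the coefficients of the ReLU kernel decay only polynomially (Lemma 4).

Give $\mathcal S$ the Euclidean norm $\|u\|_*^2=\|Lu\|_Z^2+h^2\|u\|^2$. Then $L:(\mathcal S,\|\cdot\|_*)\to(\mathbb R^{m_1},\|\cdot\|_Z)$ is a contraction, and so is its adjoint $L^*$. In a $*$-orthonormal basis of $\mathcal S$, with $k=\dim\mathcal S$, the $k\times k$ matrices $M_a=(1+h)^{-1}L^*Q_a$ therefore satisfy

$$
\sum_aM_a^\top M_a\preceq I. \tag{3}
$$

### 4.3 Sampling Candidate Inputs

For $g\in\mathbb R^D$ put $M_g=\sum_ag_aM_a$. A **run** starts from $\Omega_0=I/k$ and performs the following steps for $j=0,\dots,t-1$.

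1. Record the $D\times D$ matrix $\rho_j=[\operatorname{tr}(M_a\Omega_jM_b^\top)]_{a,b}$. It is positive semidefinite, and its trace is at most one by (3).
2. Stop with probability $1-\operatorname{tr}\rho_j$. Otherwise draw $g=g_{j+1}$ with density $g^\top\rho_jg/\operatorname{tr}\rho_j$ relative to $\mathcal N(0,I)$.
3. Set $\Omega_{j+1}=M_g\Omega_jM_g^\top/(g^\top\rho_jg)$.

To draw $g$, choose an eigenvector of $\rho_j$ with probability proportional to its eigenvalue. Draw that coordinate with density $s^2e^{-s^2/2}/\sqrt{2\pi}$ and the others as standard Gaussians.

Each recorded matrix gives a **candidate** $\hat x$: take the first $d$ entries of its last column and normalize them, discarding zero vectors.

### 4.4 Filtering Candidates

Let $z=(\hat x,1)/\sqrt2$. Keep $\hat x$ if some nonzero $u\in\mathcal S$ satisfies

$$
\|Qu-z(Lu)^\top\|_F^2+\delta^2\|u\|^2\le9\delta^2\|Lu\|^2. \tag{4}
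$$

This takes one eigenvalue computation.

> **Algorithm 1: SubRep**
>
> **Input:** $W_1$, $W_2$, any basis of $\mathcal S$, and the numbers $n,N,\delta$.
>
> 1. Form $L$ and $Q$, solve (2), and compute $M_1,\dots,M_D$.
> 2. Perform $\lceil8k\log(100n)\rceil$ independent runs.
> 3. Return all candidates that pass (4).

## 5 Theoretical Analysis

Throughout, $c$ and $C$ denote positive universal constants. All proofs are in the appendices.

**Theorem 1 (Reconstruction of protected inputs).** Let $x_1,\dots,x_n$ be any unit vectors. With the parameters in (1), suppose that

$$
m_1\ge\Lambda(N+d),\qquad m_2\ge\Lambda d\,m_1. \tag{5}
$$

With probability at least $0.99$ over the weights, the following holds for every $(N,\varepsilon)$-memory $\mathcal S$. SubRep runs in time polynomial in $m_1,m_2$ and returns $O(k\delta^{-2}\log N\log(2n))$ unit vectors, where $k=\dim\mathcal S$. Moreover:

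1. With probability at least $0.99$ over the runs, every $\varepsilon$-protected training input is within $\delta$ of an output.
2. Every output is within $C\delta^{2/9}\sqrt{\log N}$ of a training input.

The next theorem shows that an inverse polylogarithmic protection error is the correct scale.

**Theorem 2 (The threshold for exposure).**

(a) Let $k\ge2$, $\delta\in(0,1]$ and $\varepsilon_*=c(\delta^2/\log k)^{3/4}$. Suppose that $m_1,m_2\ge Ckd\,\varepsilon_*^{-4}\log(100m_1m_2)$. With probability at least $0.99$, for every subspace of dimension at most $k$, the set of all $\varepsilon_*$-protected unit vectors is covered by $2k$ balls of radius $\delta$ centered in that set.

(b) For every $b\ge1$ there is $C_b$ such that the following holds for infinitely many $k$, a suitable $d$, and all sufficiently large widths. Put $\varepsilon'=C_b(\log k)^{-3/4}$ and draw $n=k^5$ independent uniform unit inputs. With probability at least $0.99$ over the weights, there is a subspace $\mathcal S$ of dimension at most $k$, determined by the weights alone, with two properties.

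- With probability at least $0.98$ over the inputs, $\mathcal S$ is a $(2k^2,\varepsilon')$-memory and $\varepsilon'$-protects $99\%$ of them.
- Any list of $k^b$ unit vectors computed from $\mathcal S$ and the weights comes within distance $1$ of some training input with probability at most $0.01$.

**Corollary 1 (Existing protocols).** Under the hypotheses of Theorem 1, and with the same probabilities, the following hold.

(a) *Spectral truncation.* Suppose $N\ge n/\varepsilon^2$, and let $\mathcal S$ be spanned by all eigenvectors of $AA^\top/n$ with eigenvalue at least $1/N$. Then every training input is recovered within $\delta$. If the server also holds the span of the eigenvectors of $YY^\top/n$ with eigenvalue at least $\varepsilon^2/N$, the second condition in (5) can be replaced by $m_2\ge\Lambda(N+nd)$. For fixed $\delta$, equal widths $\tilde O(nd)$ then suffice.

(b) *FedProTIP's rank rule.* Let $\mathcal S$ be spanned by the fewest leading left singular vectors of $A$ that carry a fraction $1-\gamma$ of the sum of the singular values, where $0<\gamma<1$. With $N=2n^2/\gamma^2$, all but a fraction $2\gamma/\varepsilon^2$ of the inputs are recovered within $\delta$.

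(c) *Aggregated memories.* Suppose the inputs, pooled over clients and tasks, have pairwise distances at least $\Delta\in(0,2]$. Take $N=Cn(\log(2n)/\Delta^2)^{3/2}$. Then every subspace of the column space of $A$ is an $(N,0)$-memory. Theorem 1 therefore covers FedProTIP's merged bases after any number of tasks, and every subspace spanned by combinations of the columns of its sketches or FOT's.

**Remarks.** Theorem 1 converts a stability guarantee into a reconstruction guarantee, one example at a time. In the setting of Corollary 1(c), secure aggregation may hide which client owns an input, but it does not hide a protected input.

Theorem 2(a) also limits other defenses. Take $\delta=1$ and independent uniform inputs. A fresh input is $\varepsilon_*$-protected with probability at most $2ke^{-d/8}$. Replacing one training input by a fresh one shows that an $(\epsilon_{\rm dp},\delta_{\rm dp})$-differentially private rank-$k$ subspace protects that input with probability at most $2ke^{\epsilon_{\rm dp}-d/8}+\delta_{\rm dp}$.

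The results have limits. They concern two frozen Gaussian layers, rather than trained convolutional ones. Corollary 1(b) needs a threshold of $1-1/\mathrm{polylog}(n)$ and says nothing about FedProTIP's default of $0.7$. Theorem 2(b) shows that Theorem 1 cannot hold at constant $\varepsilon$, or with any exponent below $3/4$. We do not know whether the exponent $13/4$ can be lowered to $3/4$ in polynomial time.

## 6 Conclusion

In wide random ReLU networks, an accurate gradient projection memory can be converted efficiently into an approximate replay buffer of the inputs that it protects. The conversion tolerates truncation and perturbation and works for arbitrary data. A rank-$k$ subspace can avoid exposing its protected inputs only by allowing a protection error of order at least $(\log k)^{-3/4}$. Extending this to trained layers, and closing the gap between the two exponents, remain open.

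## A Preliminaries for the Proofs

### A.1 Setup and notation

For standard Gaussians $g,g'$ with correlation $s$, the ReLU kernel (Cho and Saul, 2009) is

$$
\kappa(s)=2\,\mathbb E\,\sigma(g)\sigma(g')=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{\pi}=\sum_{p\ge0}\kappa_ps^p .
$$

It satisfies $\kappa(1)=\kappa'(1)=1$ and $\kappa''(s)=1/(\pi\sqrt{1-s^2})$. Hence $\kappa_1=1/2$, $\kappa_p\asymp(p+1)^{-5/2}$ for even $p$, and $\kappa_p=0$ for odd $p\ge3$.

Let $\circ$ denote the entrywise product, and put

$$
\tilde X=[\tilde x_1,\dots,\tilde x_n],\quad \Gamma=\tilde X^\top\tilde X,\quad G=\sum_p\kappa_p\Gamma^{\circ p},\quad \lambda=n/N,\quad H=G+\lambda I .
$$

Note that $\Gamma_{ij}=1-\|x_i-x_j\|^2/4\in[0,1]$ and $G_{ii}=1$.

We choose $C_0$ large, then $c_0$ small, then $C_1$ large. Since $h\asymp\delta^2/\log N$, the ratios $B\varepsilon^2/h^3$ and $\varepsilon/\delta$ can be made smaller than any prescribed universal constant.

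### A.2 Standard facts

- **Schur products and square roots** (Bhatia, 1997). If $P\preceq P'$ and $T\succeq0$, then $T\circ P\preceq T\circ P'$. If $P,P'\succeq0$, then $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$.
- **Hypercontractivity** (O'Donnell, 2014). A polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_{L^p}\le(p-1)\|P\|_{L^2}$ for $p\ge2$. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.
- **Matrix Bernstein** (Tropp, 2012). Let $T$ be a random symmetric $q\times q$ matrix with $\|T-\mathbb ET\|\le b$ and $\|\mathbb ET^2\|\le v$. The mean of $m$ independent copies differs from $\mathbb ET$ by at least $s$ with probability at most $2q\exp(-ms^2/(2v+2bs/3))$.
- **Caps.** For unit $z$ and a uniform unit $x\in\mathbb R^d$, $\Pr(\|x-z\|\le1)\le e^{-d/8}$.

## B Proofs for the Reconstruction Analysis

### B.1 Auxiliary lemmas

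**Lemma 1 (Kernel inequalities).** For any unit inputs:

(a) $\Gamma^{\circ j}\circ G\preceq C(j+1)^{5/2}G$ for all $j\ge0$;

(b) $G\circ G\preceq CG$;

(c) if all pairwise distances are at least $\Delta\in(0,2]$, then $G\succeq c(\Delta^2/\log(2n))^{3/2}I$.

*Proof.* Put $\beta_p=(p+1)^{-5/2}$ and $G_0=\sum_p\beta_p\Gamma^{\circ p}$. The bias coordinate gives $\Gamma\succeq\frac12\mathbf 1\mathbf 1^\top$, so $\Gamma^{\circ p}\preceq2\Gamma^{\circ(p+1)}$. Bounding each odd power by the next even one yields $cG_0\preceq G\preceq CG_0$.

Part (a) now follows from $\beta_p\le(j+1)^{5/2}\beta_{p+j}$. Part (b) follows from $\sum_{q\le p}\beta_q\beta_{p-q}\le C\beta_p$.

For (c), let $p\ge4\log(2n)/\Delta^2$. The off-diagonal entries of $\Gamma^{\circ p}$ are at most $1/(2n)$, so $\Gamma^{\circ p}\succeq I/2$. Sum over these $p$ with weights $\kappa_p$. ∎

**Lemma 2 (Second moments).** Let $E\ge1$, and let a random $f\in\mathbb R^q$ satisfy $\|\mathbb Eff^\top\|\le C$ and $(\mathbb E\|f\|^p)^{1/p}\le Cp\sqrt E$ for all $p\ge2$. Let $\eta\in(0,1)$, $q,m\le e^\ell$, and $m\ge C'\ell^3E/\eta^2$. With probability at least $1-e^{-2\ell}$, independent copies satisfy

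$$
\Big\|\frac1m\sum_{j=1}^mf_jf_j^\top-\mathbb Eff^\top\Big\|\le\eta .
$$

*Proof.* Markov's inequality with $p=6\ell$ shows that $\|f\|>6eC\ell\sqrt E$ has probability at most $e^{-6\ell}$. Set $f$ to zero on this event. With probability at least $1-e^{-5\ell}$, no sample changes. The second moment changes by at most $(\mathbb E\|f\|^4)^{1/2}e^{-3\ell}\le\eta/2$. Apply matrix Bernstein with $b,v=O(\ell^2E)$ and $s=\eta/2$. ∎

**Lemma 3 (Probe identities).** Under (5), the following hold with probability at least $0.99$.

(a) $\|H^{-1/2}(Y^\top Y-G)H^{-1/2}\|\le\varepsilon^4$, $A^\top A\succeq G/4-\lambda I$, and $\|L\|\le C$.

(b) Whenever $\|u-A\alpha\|\le\varepsilon$, $\|A\alpha\|\le2$ and $\lambda\|\alpha\|^2\le1$,

$$
\alpha^\top H\alpha\le21,\qquad \|Lu-Y\alpha\|+\Big\|Qu-\sum_i\alpha_i\tilde x_iy_i^\top\Big\|_F\le C\varepsilon .
$$

(c) For every $i$, both $\|y_i\|$ and $\|\psi(x_i)\|$ lie in $[0.9,1.1]$. If $\|u-\psi(x_i)\|\le\varepsilon$, then $\|Lu-y_i\|+\|Qu-\tilde x_iy_i^\top\|_F\le C\varepsilon$.

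*Proof.* Put $\eta=\varepsilon^4$ and $\hat G=Y^\top Y$.

*Step 1: the first layer.* Apply Lemma 2 to the rows $w$ of $W_1$, with

$$
f=\big(w,\ \sqrt2\,H^{-1/2}\sigma(\tilde X^\top w)\big),\qquad E=D+N .
$$

Both blocks have second moment at most $I$. The second block has norm at most $\sqrt{2/\lambda}\,\|\tilde X^\top w\|$, and $\|\tilde X\|_F^2/\lambda=N$, so the moment condition holds. Since $\mathbb E\,w\sigma(w^\top z)=z/2$, the blocks of the resulting estimate give the first claim of (a), together with

$$
\|R\|\le2,\qquad \|(RY-\tilde X)H^{-1/2}\|\le2\eta .
$$

Scalar Bernstein also gives $\big|\|y_i\|-1\big|\le C\sqrt{\ell/m_1}\le\eta/\sqrt N$ for all $i$.

Let $\xi_i=Ry_i/\|y_i\|$, and let $\Xi$ have columns $\xi_i-\tilde x_i$. Since $\|\xi_i-Ry_i\|\le2\eta/\sqrt N$,

$$
\|\Xi H^{-1/2}\|\le2\eta+2\eta\sqrt{n/(N\lambda)}=4\eta .
$$

We have $\hat G\preceq2H$ and $\hat G_{ii}\le2$. Lemma 1(b) therefore gives $H\circ\hat G\preceq2G\circ G+4\lambda I\preceq CH$. Consequently,

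$$
\Big\|\sum_i\alpha_i(\xi_i-\tilde x_i)y_i^\top\Big\|_F^2=\alpha^\top(\Xi^\top\Xi\circ\hat G)\alpha\le C\eta^2\alpha^\top H\alpha . \tag{6}
$$

*Step 2: the second layer.* Condition on $W_1$. For a row $w$ of $W_2$, put $b(w)=\sqrt2\,\sigma(Y^\top w)$, $K=\mathbb E\,bb^\top$ and $H_2=K+\lambda I$. Apply Lemma 2 with

$$
f=\big(w,\ R(ww^\top-I),\ H_2^{-1/2}b(w)\big),\qquad E=Dm_1+N .
$$

The middle block, read as a vector, has second moment at most $2\|R\|^2I$. The other blocks are handled as in Step 1. Gaussian integration gives

$$
\mathbb E\,(ww^\top-I)\sigma(w^\top y)=\frac{yy^\top}{\sqrt{2\pi}\,\|y\|}.
$$

We obtain $\|L\|,\|Q\|\le C$, the bounds $-\eta H_2\preceq A^\top A-K\preceq\eta H_2$, and, for all $\alpha$,

$$
\|LA\alpha-Y\alpha\|+\Big\|QA\alpha-\sum_i\alpha_i\xi_iy_i^\top\Big\|_F\le C\eta\,(\alpha^\top H_2\alpha)^{1/2}. \tag{7}
$$

*Step 3: combine.* Bessel's inequality, applied to $\mathbb E\,wb^\top=Y/\sqrt2$, gives $K\succeq\hat G/2$. Therefore

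$$
A^\top A\succeq\tfrac12(1-\eta)^2G-2\eta\lambda I\succeq G/4-\lambda I,
$$

which completes (a). Under the hypotheses of (b), this gives $\alpha^\top H\alpha\le21$. Also $\alpha^\top H_2\alpha\le5/(1-\eta)$. Now (6), (7) and $\|L\|,\|Q\|\le C$ prove (b).

For (c), repeat the argument for each one-point dataset $\{x_i\}$ with $n=N=\alpha=1$, keeping $\varepsilon$ and $\ell$ unchanged. There $K=\|y_i\|^2$, so Step 2 also bounds $\|\psi(x_i)\|$. In total we used at most $5n$ events, each failing with probability at most $e^{-2\ell}$. ∎

In Lemmas 4 and 5, assume the event of Lemma 3 and let $\mathcal S$ be any $(N,\varepsilon)$-memory. Lemma 3(b) then applies to every unit $u\in\mathcal S$ and its coefficient vector $\alpha$.

**Lemma 4 (Feasibility).** Program (2) has a solution for which the second constraint holds with slack at least $h^2\|u\|^2/2$.

*Proof.* Define

$$
G_*=\sum_{j\ge0}(1+h)^{-j}\,\Gamma^{\circ j}\circ G .
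$$

Lemma 1(a) and the choice of $C_0$ give $G\preceq G_*\preceq BG$. Shifting the sum gives $\Gamma\circ G_*\preceq(1+h)G_*$. Write $G_*-G=G^{1/2}Z_0G^{1/2}$ with $0\preceq Z_0\preceq(B-1)I$.

Take the polar decomposition $YH^{-1/2}=O\hat F$, where $O$ is a partial isometry, $\hat F\succeq0$ and $O^\top YH^{-1/2}=\hat F$. Since $G$ and $H$ commute, $F=G^{1/2}H^{-1/2}$ satisfies $0\preceq F\preceq I$. Lemma 3(a) says that $\|\hat F^2-F^2\|\le\varepsilon^4$, so $\|\hat F-F\|\le\varepsilon^2$.

Set $Z=I+OZ_0O^\top$. Then $I\preceq Z\preceq BI$, and

$$
\|H^{-1/2}(Y^\top ZY-G_*)H^{-1/2}\|\le\varepsilon^4+\|\hat FZ_0\hat F-FZ_0F\|\le4B\varepsilon^2 .
$$

Since $\Gamma\circ H\preceq CH$, it follows that

$$
\Gamma\circ(Y^\top ZY)\preceq(1+h)Y^\top ZY+CB\varepsilon^2H .
$$

The sum of the squared $Z$-norms of the rows of $\sum_i\alpha_i\tilde x_iy_i^\top$ equals $\alpha^\top(\Gamma\circ Y^\top ZY)\alpha$. For unit $u\in\mathcal S$, Lemma 3(b) thus yields

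$$
\Big(\sum_a\|Q_au\|_Z^2\Big)^{1/2}\le\sqrt{1+h}\,\|Lu\|_Z+C\sqrt B\,\varepsilon .
$$

Square this using $(p+q)^2\le(1+h)(p^2+q^2/h)$. The result is at most $(1+h)^2\|Lu\|_Z^2+CB\varepsilon^2/h$, and the last term is at most $h^2/2$. ∎

**Lemma 5 (Protected inputs are approximate eigenvalues).** Let $Z$ be any solution of (2), and let $x$ be an $\varepsilon$-protected training input. There is $v\in\mathcal S$ with $\|v\|_*=1$ and

$$
\sum_a\|M_av-\tilde x_av\|_*^2\le(4h)^2 .
$$

*Proof.* Take $u=P_{\mathcal S}\psi(x)$. By Lemma 3(c),

$$
\|u\|\le1.1,\qquad \|u\|_*\ge\|Lu\|\ge0.8,\qquad \|Qu-\tilde x(Lu)^\top\|_F\le C\varepsilon . \tag{8}
$$

The operator $I-L^*L$ lies between $0$ and $I$ in the $*$-inner product. Hence

$$
\|u-L^*Lu\|_*^2\le\langle u,(I-L^*L)u\rangle_*=h^2\|u\|^2 .
$$

Now decompose

$$
(1+h)(M_au-\tilde x_au)=L^*(Q_au-\tilde x_aLu)+\tilde x_a(L^*Lu-u)-h\tilde x_au .
$$

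In the norm $(\sum_a\|\cdot\|_*^2)^{1/2}$, the three terms are at most $C\sqrt B\varepsilon\le h$, $1.1h$ and $h\|u\|_*$. Divide by $\|u\|_*\ge0.8$. ∎

**Lemma 6 (Sampling an approximate eigenvalue).** Let $M_1,\dots,M_D$ be any $k\times k$ matrices satisfying (3). Suppose unit vectors $z\in\mathbb R^D$ and $v\in\mathbb R^k$ satisfy

$$
\sum_a\|M_av-z_av\|^2\le(4t)^{-2}.
$$

If $0<\theta\le1$ and $t\ge64\theta^{-2}\log(8\sqrt k)$, then one run records some $\rho_j$ with $\|\rho_j-zz^\top\|_F\le\theta$ with probability at least $1/(8k)$.

*Proof.* All expectations are over independent standard Gaussian vectors.

*Step 1: one draw.* Let $\rho\succeq0$ have trace at most one. Put $P=g^\top\rho g$ and $P'=\langle g,z\rangle^2$. Both have second moment at most $3$. Hölder's inequality and hypercontractivity give

$$
\|P-P'\|_2^2\le\|\sqrt P-\sqrt{P'}\|_2\,\|\sqrt P+\sqrt{P'}\|_4\,\|P-P'\|_4\le8\,\|\sqrt P-\sqrt{P'}\|_2\,\|P-P'\|_2 .
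$$

Also $\|P-P'\|_2^2\ge2\|\rho-zz^\top\|_F^2$. Therefore

$$
\mathbb E\sqrt{PP'}\le1-\tfrac12\|\sqrt P-\sqrt{P'}\|_2^2\le1-\|\rho-zz^\top\|_F^2/64 . \tag{9}
$$

*Step 2: comparison with an ideal run.* Put $T=M_{g_t}\cdots M_{g_1}$ and $\Pi=\prod_j\langle g_j,z\rangle$. Runs that do not stop have the sub-probability density

$$
p=\prod_{j=0}^{t-1}g_{j+1}^\top\rho_jg_{j+1}=\|T\|_F^2/k .
$$

Here we set $\rho_j=0$ if the preceding matrix product vanishes. Compare $p$ with the probability density $q=\Pi^2$. Telescoping gives

$$
Tv-\Pi v=\sum_{j=1}^t\Big(\prod_{i<j}\langle g_i,z\rangle\Big)M_{g_t}\cdots M_{g_{j+1}}\big(M_{g_j}v-\langle g_j,z\rangle v\big).
$$

By (3), $\mathbb E\|M_gy\|^2\le\|y\|^2$ for every $y$. Each summand thus has $L^2$ norm at most $1/(4t)$, and $\mathbb E\|Tv-\Pi v\|^2\le1/16$.

Let $\mathcal E=\{p\ge q/(4k)\}$. Outside $\mathcal E$ we have $\|Tv\|<|\Pi|/2$, so $q\le4\|Tv-\Pi v\|^2$. Hence $\mathbb E[q\mathbf 1_{\mathcal E^c}]\le1/4$.

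*Step 3: runs that miss $z$.* Let $\mathcal F$ be the event that $\|\rho_j-zz^\top\|_F>\theta$ for all $j<t$. The matrix $\rho_j$ depends only on $g_1,\dots,g_j$. Integrating out $g_t,\dots,g_1$ in turn and using (9),

$$
\mathbb E[\sqrt{pq}\,\mathbf 1_{\mathcal F}]\le(1-\theta^2/64)^t\le\frac1{8\sqrt k}.
$$

On $\mathcal E$ we have $q\le2\sqrt k\sqrt{pq}$, so $\mathbb E[q\mathbf 1_{\mathcal E\cap\mathcal F}]\le1/4$. Together with Step 2, this gives $\mathbb E[q\mathbf 1_{\mathcal E\setminus\mathcal F}]\ge1/2$. Therefore $\mathbb E[p\mathbf 1_{\mathcal E\setminus\mathcal F}]\ge1/(8k)$. ∎

### B.2 Proof of Theorem 1

Work on the event of Lemma 3, which does not depend on $\mathcal S$.

*Step 1: rank and running time.* For unit $u\in\mathcal S$,

$$
\tfrac12\le\langle u,A\alpha\rangle\le\|A^\top u\|\sqrt{N/n}.
$$

Square and sum over an orthonormal basis. Since $\|A\|_F^2\le2n$, we get $k\le8N$.

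By Lemma 4, solving (2) only requires minimizing the largest eigenvalue of its constraint violation, over $I\preceq Z\preceq BI$, to additive accuracy $h^2/2$. This convex problem and all other steps take polynomial time. Each run gives at most $t$ candidates, which proves the bound on the list size.

*Step 2: every protected input is found.* Let $x$ be an $\varepsilon$-protected training input. Since $4h=1/(4t)$ and $8\sqrt k\le24N$, Lemmas 5 and 6 apply with $z=\tilde x$ and $\theta=\delta/4$. The probability that no run records a matrix within $\theta$ of $\tilde x\tilde x^\top$ is at most $1/(100n)$.

The last column of $2\tilde x\tilde x^\top$ is $(x,1)$, and normalization at most doubles the distance to a unit vector. A matrix within $\theta$ therefore gives a candidate with $\|\hat x-x\|\le\delta$.

For this candidate, let $z=(\hat x,1)/\sqrt2$ and $u=P_{\mathcal S}\psi(x)$. By (8),

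$$
\|Qu-z(Lu)^\top\|_F\le C\varepsilon+\delta\|Lu\|/\sqrt2\le\delta\|Lu\|,\qquad \|u\|\le2\|Lu\| .
$$

So the candidate passes (4). A union bound over the inputs proves the first claim.

*Step 3: every output is near a training input.* Suppose $\hat x$ passes (4) with a unit vector $u$, and let $\alpha$ be the coefficients of $u$. Then $\|Lu\|\ge1/3$ and $\|Qu-z(Lu)^\top\|_F\le C\delta$.

Put $s_i=\langle z,\tilde x_i\rangle\in[0,1]$ and $J=\operatorname{diag}(s)$. Multiply the residual on the left by $z^\top$ and use Lemma 3(b). This gives

$$
\|Y\alpha\|\ge1/4,\qquad \|Y(J-I)\alpha\|\le C\delta .
$$

Both $\alpha$ and $(J-I)\alpha$ have squared norm at most $1/\lambda$. By Lemma 3(a),

$$
\|\alpha\|_G\ge1/5,\qquad \|(J-I)\alpha\|_G\le C\delta .
$$

Since $ss^\top=\tilde X^\top zz^\top\tilde X\preceq\Gamma$, Lemma 1(a) gives

$$
J^jGJ^j=(ss^\top)^{\circ j}\circ G\preceq C(j+1)^{5/2}G .
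$$

Telescoping yields $\|J^p\alpha-\alpha\|_G\le Cp^{9/4}\delta\le1/10$ for $p=\lfloor c\delta^{-4/9}\rfloor$. If $p=0$, then $\delta$ exceeds a constant and the claim is trivial. Otherwise,

$$
\frac1{10}\le\|J^p\alpha\|_G\le\sum_i|\alpha_i|s_i^p\le\sqrt N\exp\Big(-\frac p4\min_i\|\hat x-x_i\|^2\Big).
$$

Rearranging proves the second claim. ∎

### B.3 Proof of Theorem 2

*Step 1: uniform convergence.* Put $m=\min(m_1,m_2)$ and $\ell_0=\log(100m_1m_2)$. If $m\ge Cd\ell_0$, then with probability at least $0.99$,

$$
\sup_{x,x'}\big|\langle\psi(x),\psi(x')\rangle-\kappa(\kappa(\langle\tilde x,\tilde x'\rangle))\big|\le\zeta:=C\sqrt{d\ell_0/m}. \tag{10}
$$

To see this, take a net of the sphere with mesh $(m_1m_2)^{-2}$ and size $e^{O(d\ell_0)}$. Apply scalar Bernstein to each pair of net points in the first layer, and then conditionally in the second. The conditional mean is $\|y\|\|y'\|\kappa(\langle y,y'\rangle/(\|y\|\|y'\|))$. Near unit norms it is Lipschitz in the norms and the inner product, because $|\kappa'|\le1$. Gaussian operator-norm bounds make $\psi$ $O(\sqrt{m_1})$-Lipschitz, which extends the estimate from the net to the sphere.

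*Step 2: part (a).* Suppose $2k$ protected points have pairwise distances at least $\delta$. Let $A'$ be their activation matrix and $G'$ their first-layer kernel matrix. By Lemma 1(c), their limiting second-layer kernel matrix satisfies

$$
\kappa(G')\succeq G'/2\succeq\mu I,\qquad \mu=c'(\delta^2/\log k)^{3/2}.
$$

The kernel of $P_{\mathcal S}A'$ has dimension at least $k$. Let $P$ project onto a $k$-dimensional subspace of it. By (10),

$$
2k\varepsilon_*^2\ge\|(I-P_{\mathcal S})A'\|_F^2\ge\|A'P\|_F^2\ge k\mu-2k^{3/2}\zeta\ge k\mu/2,
$$

where the last step uses the width condition. This is impossible if the constant in $\varepsilon_*$ ensures $\varepsilon_*^2<\mu/4$. A maximal $\delta$-separated set of protected points thus has fewer than $2k$ elements, and it supplies the cover.

*Step 3: the subspace in part (b).* Write $\kappa(\kappa(s))=\sum_j\pi_js^j$. Then $\pi_j\ge0$ and $\sum_j\pi_j=\sum_jj\pi_j=1$. The formula for $\kappa''$ gives $1-u\le\kappa(1-u)\le1-u+Cu^{3/2}$ for $u\in[0,1]$. Applying this twice,

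$$
\sum_j\pi_j\big[(1-u)^j-1+ju\big]\le Cu^{3/2}.
$$

Every bracket is nonnegative, and is at least one when $j\ge2/u$. Thus $\sum_{j>p}\pi_j\le Cp^{-3/2}$ for $p\ge2$.

Choose an integer $\nu$ with $\nu/8>(b+5)\log(e(\nu+1))$. For large $p$, put $d=\nu p$ and $k=\binom{d+p}p$, so that

$$
2^p\le k\le(e(\nu+1))^p .
$$

Let $\Sigma=\mathbb E_x\psi(x)\psi(x)^\top$ for uniform $x$. Its nonzero eigenvalues are those of the integral operator with kernel $\langle\psi(x),\psi(x')\rangle$. The terms $j\le p$ of the limiting kernel form a positive operator of rank at most $k$. The remaining terms form a positive operator of trace at most $Cp^{-3/2}$. By (10), the eigenvalues of $\Sigma$ after the $k$-th sum to at most $Cp^{-3/2}+(k+1)\zeta$.

Let $\mathcal S$ be spanned by those of the top $k$ eigenvectors whose eigenvalues are at least $k^{-2}$. For sufficiently large widths,

$$
\mathbb E_x\,r(x)^2\le Cp^{-3/2}+(k+1)\zeta+1/k\le10^{-4}\varepsilon'^2,
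$$

provided $C_b$ is large enough. Two applications of Markov's inequality show that, with probability at least $0.99$, at least $99\%$ of the inputs are $\varepsilon'$-protected.

*Step 4: this subspace is a memory and hides the inputs.* Let $\hat\Sigma=AA^\top/n$. Since $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le4/n$, we have $\|\hat\Sigma-\Sigma\|\le20k^{-5/2}$ with probability at least $0.99$.

For unit $u\in\mathcal S$, take $v\in\mathcal S$ with $\Sigma v=u$, and put $\alpha=A^\top v/n$. Then $\|v\|\le k^2$, and for large $k$,

$$
\|A\alpha-u\|\le20k^{-1/2}\le\varepsilon',\qquad n\|\alpha\|^2=v^\top\hat\Sigma v\le k^2+20k^{3/2}\le2k^2 .
$$

So $\mathcal S$ is a $(2k^2,\varepsilon')$-memory.

Finally, a list computed from $\mathcal S$ and the weights is independent of the inputs. The probability that it comes within distance one of some input is at most $k^{b+5}e^{-d/8}$. This tends to zero as $p\to\infty$, by the choice of $\nu$. ∎

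### B.4 Proof of Corollary 1

(a) The subspace is an $(N,0)$-memory, and $r(x_i)\le\|(I-P_{\mathcal S})A\|\le\sqrt{n/N}\le\varepsilon$ for every $i$.

For the second claim, let $V$ be the first-layer subspace, and replace $L$ and $Q_a$ by $P_VL$ and $P_VQ_a$. The subspace $V$ is independent of $W_2$ and has dimension at most $n$. Step 2 of Lemma 3 therefore applies with $E=Dn+N$. It gives the probe identities with $P_Vy_i$ in place of $y_i$.

Put $Y_\perp=(I-P_V)Y$, so that $Y_\perp^\top Y_\perp\preceq\varepsilon^2\lambda I$. If $\lambda\|\alpha\|^2\le1$, then both $\|Y_\perp\alpha\|^2$ and $\alpha^\top(\Gamma\circ Y_\perp^\top Y_\perp)\alpha$ are at most $\varepsilon^2$. This includes $\alpha=e_i$, since $\lambda\le1$. Hence Lemma 3 holds as stated for the modified probes. The proof of Theorem 1 uses no other property of them.

(b) Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, let $s$ be their sum, and let $k$ be the retained rank. Minimality of $k$ gives

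$$
n\sigma_k\ge\sum_{j\ge k}\sigma_j>\gamma s\ge\gamma\|A\|_F\ge0.9\gamma\sqrt n .
$$

Thus $n/\sigma_k^2\le2n^2/\gamma^2$, and $\mathcal S$ is an $(N,0)$-memory.

Next, $\sum_{j>k}\sigma_j^2\le\gamma s\sigma_k$ and $\sum_{j\le k}\sigma_j^2\ge(1-\gamma)s\sigma_k$. Hence

$$
\sum_ir(x_i)^2=\sum_{j>k}\sigma_j^2\le\gamma\|A\|_F^2\le2\gamma n .
$$

At most a fraction $2\gamma/\varepsilon^2$ of the inputs can fail to be $\varepsilon$-protected.

(c) Lemma 1(c) and the choice of $N$ give $G\succeq8\lambda I$. Lemma 3(a) then gives $A^\top A\succeq\lambda I$. Every unit vector $A\alpha$ therefore has $\|\alpha\|^2\le N/n$. Taking singular vectors with nonzero singular values, subtracting components along earlier bases, multiplying on the right by a sketch, and summing over clients all preserve membership in the column space of $A$. ∎
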